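# Beyond Exploration Rates: Structured Bandits with a Foreseeable Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Combes, Magureanu and Proutiere express the minimal regret of a structured bandit as $C(\theta)\ln T$, where $C(\theta)$ is the value of a linear program over exploration rates. They obtain the lower bound from a statement about ergodic controlled Markov chains. We show that this description fails under a very mild dependence between rounds: the noise level is i.i.d. and is disclosed one round ahead. For an arbitrary structure, we prove an instance-specific lower bound, and we match it, constant included, whenever the parameter set is compact. Although the linear program is unchanged, the answer depends on the tail of the inverse noise variance. For light tails, the constant is still $C(\theta)$, on a possibly slower scale. For exponential tails, the minimal regret is $\Gamma(\theta)\ln\ln T$, where $\Gamma(\theta)$ is the value of a scheduling problem in which the order of the pulls matters. For heavy tails, the constant is the value of an integer set cover problem. With exponential tails and $K$ arms, we also construct structures on which every algorithm that tracks fixed exploration rates loses a factor of at least $\ln K$.

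## 1 Introduction

Combes, Magureanu and Proutiere [1] study bandits with an arbitrary set of parameters and an arbitrary known reward map. Their lower bound says that suboptimal arms must be explored at logarithmic rates satisfying a semi-infinite linear program, and their algorithm OSSB tracks the cheapest such rates. To prove the bound, they view the observations as a controlled Markov chain, and charge each round a fixed gap for the arm selected, whatever the state. As recalled in [1, Appendix A], this framework only asks that each arm induce an ergodic chain. One might therefore expect both the bound and the design of OSSB to extend well beyond independent observations. We show that neither does, and determine what replaces them.

Our problem is the Gaussian problem of [1] with one addition. There is a set $\mathcal X$ of $K$ arms and a known bounded set $\Theta\subset\mathbb R^{\mathcal X}$ containing the unknown parameter $\theta$. Arm $x$ yields the unobserved reward $\mu(x,\theta)$, where $\mu$ is known. In round $t$, the decision maker first sees a *precision* $S_t>0$. She then selects $x(t)$ and observes
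$$Y_t=\theta(x(t))+Z_t/\sqrt{S_t}.$$
The $Z_t$ are i.i.d. standard Gaussian. The $S_t$ are i.i.d. copies of a variable $S$ with known law and mean one, independent of the $Z_t$. With $\Delta(x,\theta)=\max_y\mu(y,\theta)-\mu(x,\theta)$, the regret of an algorithm $\pi$ is
$$R^\pi(T,\theta)=\mathbb E\sum_{t=1}^T\Delta(x(t),\theta).$$

The case $S\equiv1$ is that of [1]. For any law of $S$, playing arm $x$ in every round yields the information $D(\theta,\lambda,x)=(\theta(x)-\lambda(x))^2/2$ per round against an alternative $\lambda$. So the linear program of [1] does not depend on that law. Our contributions are the following.

- We prove a regret lower bound for every structure, for light, exponential and heavy tails of $S$ (Theorem 1).
- We give an algorithm that attains it at every parameter of every compact structure, and also in classical and unimodal bandits (Theorem 2). The same proofs show that a controlled Gaussian autoregression has minimal regret of order $\ln\ln T$ (Corollary 1).
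- We construct structures where tracking fixed rates loses a factor arbitrarily close to $1+\frac12+\dots+\frac1{K-1}$. To first order, this is the largest possible ratio between the two underlying optimization problems (Theorem 3).

For Weibull laws, $\mathbb P(S>s)=\exp(-(s/\kappa)^{1/\alpha})$, the results read as follows.

| Tail | Minimal regret | The constant $\Gamma(\theta)$ |
|---|---|---|
| $\alpha<1$ | $\Gamma(\theta)\,(\ln T)^{1-\alpha}/(\kappa(1-\alpha))$ | the linear program of [1] |
| $\alpha=1$ | $\Gamma(\theta)\ln\ln T$ | a scheduling problem |
| $\alpha>1$ | $\Gamma(\theta)\ln\ln\ln T/\ln\alpha$ | weighted set cover |

The mechanism is that evidence compounds. Evidence $u$ against every alternative allows the decision maker to exploit for about $e^u$ rounds. Among these rounds she will meet one of unusually high precision, in which a single pull brings more evidence than earlier pulls did. The permitted wait is set by the *least* refuted alternative, so the value of a pull depends on the pulls that preceded it.

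Section 2 discusses earlier work and Section 3 gives examples. Section 4 states the lower bound. Sections 5 and 6 present the algorithm and outline its analysis. Section 7 compares it with fixed exploration rates. Complete proofs are in the appendices.

## 2 Related work

Logarithmic lower bounds originate with Lai and Robbins [3], and were extended to controlled Markov chains by Graves and Lai [2]. The latter assume uniform recurrence and further regularity conditions. We make no claim against their theorem, nor against the lower bound of [1] for independent observations. Our examples show that ergodicity and finite information rates are not enough.

Algorithms matching logarithmic bounds are known for linear bandits [4], for broad classes of structures [5, 6], and for general interactive decision making [7, 8]. Related lower bounds cover contextual linear bandits with finitely many contexts [9] and finite communicating Markov decision processes [10]. In these works the constant is the value of a program over exploration rates. The bounded-regret results of [11, 12] concern instances where that value is zero. Our regret is sublogarithmic although the value is positive.

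The closest earlier idea is due to Wang, Kulkarni and Poor [13]. For two arms and a side observation with finitely many values, they postpone exploration to the most informative value, which improves the coefficient of $\ln T$. Wu, Guo and Liu [14] let a revealed load scale the *cost* of a pull. They obtain a smaller coefficient of $\ln T$, and bounded regret when some rounds are free. Bandits with known, varying noise levels are studied in [15, 16] through worst-case regret bounds. To our knowledge, the sublogarithmic laws above, their constants and the suboptimality of fixed rates are new.

Several tools are borrowed. The change of measure follows [3], and the division into estimation, exploration and exploitation follows [1]. Our test multiplies Robbins–Siegmund mixtures [17] across arms, as in [18]. The distinction between confusing parameters and their closed version appears in [5, 7]. Theorem 3 uses blocking polyhedra [19], and its averaging step is a form of the bound of Vovk and Wang on harmonic means of p-values [20]. We prove the versions that we need.

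## 3 Examples

The law of $S$ enters through its upper quantile function
$$h(u)=\inf\{s:\mathbb P(S>s)\le e^{-u}\},\qquad u>0 .$$
This function is positive and nondecreasing, and $\mathbb P(S>h(u))\le e^{-u}\le\mathbb P(S\ge h(u))$. Markov's inequality gives $h(u)\le e^u$.

**Student noise.** If $S$ is Gamma with shape and rate $\nu/2$, the noise has Student's law with $\nu$ degrees of freedom, and $h(u)\sim2u/\nu$.

**Random gains.** Suppose that one observes $\theta(x(t))G_t+Z_t$, with $G_t$ known beforehand. Division by $G_t$ gives our model with $S_t=G_t^2$. A standard Gaussian regressor has $h(u)\sim2u$, and Rayleigh fading has $h(u)=u$.

**Weibull precisions.** The laws in the table have $h(u)=\kappa u^\alpha$.

In these examples, $(Y_{t-1},S_t)$ is a controlled Markov chain. Under a fixed arm, it forgets its initial state after two steps.

**Controlled autoregression.** Here the state is just the last observation, as in [1, Appendix A]:
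$$O_t=\theta(x(t))\,O_{t-1}+Z_t,\qquad O_0=1. \tag{1}$$
This is a random gain with $S_t=O_{t-1}^2$. The precisions are no longer independent, so we treat this example separately in Corollary 1.

## 4 Regret Lower Bound

An algorithm is *uniformly good* if $R^\pi(T,\theta)=o(T^a)$ for all $a>0$ and $\theta\in\Theta$. The following assumptions hold throughout.

**Assumption 1.** Each $\mu(x,\cdot)$ is continuous on $\Theta$. Every $\theta\in\Theta$ has a unique optimal arm $x^\star(\theta)$, and this arm is not the same for all $\theta$.

**Assumption 2.** The law of $S$ is of one of three types. Each comes with a nondecreasing, unbounded scale function $\Phi$ on $[1,\infty)$.

- *Light:* $S$ is bounded, or $h(u)/u$ is eventually nonincreasing with limit $0$. Set $\Phi(u)=\int_1^u dv/h(v)$.
- *Exponential:* $h(u)/u\to\kappa\in(0,\infty)$. Set $\Phi(u)=\ln u$.
- *Heavy:* $h(u)/u$ is eventually nondecreasing with limit $\infty$. Fix $\bar u\ge1$ such that this ratio is nondecreasing and at least $2$ on $[\bar u,\infty)$. Set $\Phi(u)=\min\{j\ge0:h^{\circ j}(\bar u)\ge u\}$, where $h^{\circ j}$ is the $j$-th iterate.

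Write $x^\star=x^\star(\theta)$ and $A(a)=\{\lambda\in\Theta:x^\star(\lambda)\ne a\}$. The confusing parameters and the program of [1] are
$$\Lambda(\theta)=\{\lambda\in A(x^\star):\lambda(x^\star)=\theta(x^\star)\},$$
$$C(\theta)=\inf\Big\{\sum_x\eta(x)\Delta(x,\theta):\ \eta\ge0,\ \sum_x\eta(x)D(\theta,\lambda,x)\ge1\ \ \forall\lambda\in\Lambda(\theta)\Big\}. \tag{2}$$

We replace rates by *words* $w=w_1\cdots w_n$ over $\mathcal X$. A word has length $|w|=n$ and cost $\Delta(w,\theta)=\sum_i\Delta(w_i,\theta)$. Given a nonempty bounded set $\mathcal D\subset[0,\infty)^{\mathcal X}$ and a starting level $u$, define
$$I_0(d)=u,\qquad L_i=\inf_{d\in\mathcal D}I_i(d),\qquad I_i(d)=I_{i-1}(d)+d(w_i)\,h(L_{i-1}), \tag{3}$$
and let $L(w,\mathcal D,u)=L_n$. Here $I_i(d)$ represents the evidence against an alternative whose information vector is $d$.

A set of arms *covers* $\mathcal D$ if every $d\in\mathcal D$ is positive on one of these arms. The *gain* $g(w,\mathcal D)$ of a word is:

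- in the light case, $\inf_{d\in\mathcal D}\sum_id(w_i)$;
- in the exponential case, $\ln L(w,\mathcal D,1)$, computed with $h(u)$ replaced by $\kappa u$;
- in the heavy case, the largest number of disjoint segments of $w$ each of which covers $\mathcal D$.

For a set $\Lambda$ of parameters, put $\mathcal D(\Lambda)=\{D(\theta,\lambda,\cdot):\lambda\in\Lambda\}$ and
$$\Gamma(\theta,\Lambda)=\inf\Big\{\frac{\Delta(w,\theta)}{g(w,\mathcal D(\Lambda))}:\ g(w,\mathcal D(\Lambda))>0\Big\},\qquad\Gamma(\theta,\emptyset)=0. \tag{4}$$

**Theorem 1.** *For every uniformly good algorithm $\pi$ and every $\theta\in\Theta$,*
$$\liminf_{T\to\infty}\frac{R^\pi(T,\theta)}{\Phi(\ln T)}\ \ge\ \Gamma(\theta):=\Gamma(\theta,\Lambda(\theta)).$$

The proof is in Appendix A. The timing of the disclosure is essential. If $S_t$ is disclosed only after $x(t)$ is chosen, a pull of $x$ has expected information $D(\theta,\lambda,x)$, and the usual lower bound $C(\theta)\ln T$ holds. We now evaluate (4) in several cases.

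**Light tails.** Cost and gain depend only on the letter counts, and are continuous and homogeneous in them. Hence $\Gamma(\theta)=C(\theta)$. For $S\equiv1$ we recover the bound of [1].

**Heavy tails.** A word of gain $q$ pays for $q$ covers. So $\Gamma(\theta)$ is the least total gap of a set of arms on which no $\lambda\in\Lambda(\theta)$ coincides with $\theta$. Computing it is NP-hard even for an explicitly listed finite $\Theta$ (Appendix C), where (2) is an ordinary linear program.

**Classical bandits.** Let $\mu(x,\theta)=\theta(x)$, and let $\Theta$ consist of the vectors in $(0,1)^{\mathcal X}$ with a unique maximum. With $\Delta_x=\Delta(x,\theta)$, the constants for light, exponential and heavy tails are respectively
$$\sum_{x\ne x^\star}\frac2{\Delta_x},\qquad\sum_{x\ne x^\star}\frac{\Delta_x}{\ln(1+\kappa\Delta_x^2/2)},\qquad\sum_{x\ne x^\star}\Delta_x . \tag{5}$$

**Unimodal bandits.** If $\Theta$ consists of the strictly unimodal vectors in $(0,1)^K$, then (5) holds with the sums restricted to the neighbours of $x^\star$. Both computations are in Appendix A.3.

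## 5 The WAP Algorithm

WAP (Wait And Probe) uses only the observations from selected rounds, called *probes*. Before the $k$-th probe it fixes a threshold $s_k$ and waits for a round with $S_t\ge s_k$. After $k$ probes, let $W_x$ be the sum of the thresholds of the probes of arm $x$. Let $m_x$ be the average of their observations, weighted by these thresholds, with $m_x=0$ if $W_x=0$. Define
$$\varphi(\xi,W)=\sum_{j\in\mathbb Z}\frac1{4(1+j^2)}\sqrt{\frac{2^j}{2^j+W}}\exp\frac{\xi^2}{2(2^j+W)},\qquad\mathcal E_k(\lambda)=\prod_x\varphi\big(W_x(m_x-\lambda(x)),W_x\big).$$
The statistic $\ln\mathcal E_k(\lambda)$ measures the evidence against $\lambda$.

Probes are grouped into blocks, whose lengths are chosen using the next lemma.

**Lemma 1.** *For a finite $\mathcal D$ and a word $w$, all sufficiently large $u$ satisfy*
$$\Phi(L(w,\mathcal D,u))\ge\Phi(u)+g(w,\mathcal D)-1 .$$

Let $D_{\max}$ be the supremum of $D$ over $\Theta^2\times\mathcal X$. For each $n$, there are finitely many words of length at most $n$, and finitely many sets $\mathcal D$ whose vectors have entries in $\frac1n\mathbb Z\cap[0,D_{\max}]$. Let $u(n)$ be a threshold above which Lemma 1 holds for all of them. Let $n_b$ be the largest positive integer $n\le\ln b$ with $u(n)\le\sqrt b$, or $1$ if there is none. Then $n_b\to\infty$. Let $\sigma$ be a word listing each arm once.

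**Algorithm WAP.** For blocks $b=1,2,\dots$:

1. Take the first $\hat\theta_b$ in a fixed dense sequence of $\Theta$ whose sup-norm distance to $m$ is within $1/b$ of the infimum. Put $a_b=x^\star(\hat\theta_b)$.
2. Form $\mathcal D_b=\{d_\lambda:\lambda\in A(a_b)\}$, where $d_\lambda(x)=(\lfloor n_bD(\hat\theta_b,\lambda,x)\rfloor-1)_+/n_b$.
3. Choose a word $w^b$ maximizing $(g(w,\mathcal D_b)-1)/\Delta(\sigma w,\hat\theta_b)$ over $|w|\le n_b$.
4. For each letter $x$ of $\sigma w^b$ in turn, with $k$ the number of probes made so far:
   - compute $v_k=\max\{1,\ \inf_{\lambda\in A(a_b)}\ln\mathcal E_k(\lambda)-2\ln(k+1)\}$ and $s_{k+1}=h(v_k)$;
   - play $a_b$ for $\lceil e^{v_k}\rceil$ rounds, and then for as long as $S_t<s_{k+1}$;
   - probe $x$ in the round that ends this wait.

The letters of $\sigma$ serve for estimation and those of $w^b$ for exploration. The waits are the exploitation phase. To state the guarantee, let
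$$\bar\Lambda(\theta)=\{\lambda\in\overline{A(x^\star)}:\lambda(x^\star)=\theta(x^\star)\},\qquad\bar\Gamma(\theta)=\Gamma(\theta,\bar\Lambda(\theta)).$$
By Assumption 1, $x^\star(\cdot)$ is locally constant on $\Theta$. Thus $\theta\notin\overline{A(x^\star)}$, and the word $\sigma$ shows that $\bar\Gamma(\theta)<\infty$. If $\Theta$ is compact, as in [1], then $A(x^\star)$ is closed and $\bar\Lambda(\theta)=\Lambda(\theta)$.

**Theorem 2.** *WAP is uniformly good, and for every $\theta\in\Theta$,*
$$\limsup_{T\to\infty}\frac{R^{\rm WAP}(T,\theta)}{\Phi(\ln T)}\le\bar\Gamma(\theta).$$
*If $\Theta$ is compact, or is the classical or unimodal structure above, the ratio converges to $\Gamma(\theta)$ for every $\theta\in\Theta$.*

**Corollary 1.** *Consider the autoregression (1), with $\Theta$ a compact subset of $(-1,1)^{\mathcal X}$ satisfying Assumption 1. One algorithm has regret $O(\ln\ln T)$ at every $\theta$. If $\Lambda(\theta)\ne\emptyset$, every uniformly good algorithm has regret $\Omega(\ln\ln T)$ at $\theta$.*

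In (1), each arm induces an ergodic chain with finite information rate $D(\theta,\lambda,x)/(1-\theta(x)^2)$. The program of [1, Appendix A] therefore has a positive value whenever $\Lambda(\theta)\neq\emptyset$, and yet the regret is not logarithmic. A concrete case is $\mu(x,\theta)=\theta(x)$ and $\Theta=\{(\frac12,\frac14),(\frac12,\frac34)\}$, at the first parameter.

The purpose of WAP is to show that Theorem 1 is tight. We make no claim about its running time or its performance at moderate horizons.

## 6 Analysis of WAP

The proof of Theorem 2 has three steps, detailed in Appendix B. After $k$ probes, put
$$J_k(\lambda)=\sum_xW_xD(\theta,\lambda,x),\qquad M_k=\inf_{\lambda\in A(x^\star)}J_k(\lambda).$$

(i) After an initial period of finite expected cost, the measured evidence $v_k$ is nearly as large as the true evidence $M_k$.

**Lemma 2.** *There is a random integer $b_0$ with finite moments of all orders such that the following hold in every block $b\ge b_0$: $\|\hat\theta_b-\theta\|_\infty\le b^{-1/4}$, $a_b=x^\star$, and for each probe $k+1$ of the block,*
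$$v_k\ge(1-b^{-1/5})M_k\ge\sqrt b .$$

(ii) The selected words become nearly optimal for (4). The infimum in (4) need not be attained, so we compare values rather than minimizers.

**Lemma 3.** *For each $\gamma>\bar\Gamma(\theta)$ there is a deterministic $b_1$ such that, for $b\ge\max(b_0,b_1)$,*
$$d_\lambda\le(1-b^{-1/5})D(\theta,\lambda,\cdot)\quad\forall\lambda\in A(x^\star),\qquad\Delta(\sigma w^b,\theta)\le\gamma\,(g(w^b,\mathcal D_b)-1).$$

(iii) By Lemma 1, each late block increases $\Phi$ of the evidence by at least its cost divided by $\gamma$. Once the evidence exceeds $\ln T$, no further probe occurs by round $T$. A supermartingale bound shows that the waits have finite total expected regret.

## 7 Comparison with Fixed Exploration Rates

OSSB is designed to keep the amount of data on each arm above a fixed multiple of $\ln t$. We now give this principle full freedom to choose its rounds. Say that $\pi$ *tracks fixed rates* at $\theta$ if some $\eta$ feasible for (2) satisfies, almost surely,
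$$\liminf_{t\to\infty}\frac1{\ln t}\sum_{s\le t}S_s\mathbf 1\{x(s)=x\}\ge\eta(x)\qquad\forall x\ne x^\star .$$
Let $f(z)=1/\ln(1+1/z)$, with $f(0)=0$. In the exponential case, define
$$\Gamma^{\rm fix}(\theta)=\inf\Big\{\sum_{x\ne x^\star}\Delta(x,\theta)f(\eta(x)/\kappa):\ \eta\text{ feasible for (2)}\Big\}.$$

**Theorem 3.** *Consider the exponential case, and let $n=K-1\ge2$.*

1. *If $\pi$ tracks fixed rates at $\theta$, then $\liminf_TR^\pi(T,\theta)/\ln\ln T\ge\Gamma^{\rm fix}(\theta)$.*
2. *For every $\kappa$ and $\varepsilon>0$, there are a finite $\Theta$ with $\mu(x,\theta)=\theta(x)$ and a parameter $\theta$ with $\Gamma(\theta)>0$ such that*
$$\Gamma^{\rm fix}(\theta)\ge\Big(1+\frac12+\dots+\frac1n-\varepsilon\Big)\Gamma(\theta).$$
3. *For every structure and every $\theta$,*
$$\Gamma^{\rm fix}(\theta)\le\Big(1+\frac1{\ln n}\Big)\big(1+\ln n+\ln(1+\ln n)\big)\,\Gamma(\theta).$$

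The worst ratio between the two values is thus $(1+o(1))\ln K$. In the example of part 2, a good schedule refreshes the arms in rotation. Its vector of rates keeps moving within the feasible set of (2), whereas staying above any single feasible point is expensive.

## 8 Conclusion

One round of advance notice of the noise level leaves the program of [1] unchanged. It can nevertheless change the order of the minimal regret, the optimization problem that gives its constant, and the form of optimal algorithms. We have determined all three for light, exponential and heavy tails. The results are asymptotic, and rely on the convention of [1] that the cost of a pull does not depend on the state. The exact constant for the autoregression (1), and the complexity of (4) in the exponential case, remain open.

# Appendices

Recursion (3) is monotone: increasing the initial values or the entries of the vectors $d$ can only increase later values. In the heavy case, $h$ is strictly increasing on $[\bar u,\infty)$ and satisfies $h(cu)\ge ch(u)$ there for $c\ge1$. By induction,
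$$h^{\circ j}(cu)\ge c\,h^{\circ j}(u),\qquad\Phi(h^{\circ j}(u))=\Phi(u)+j\qquad(u\ge\bar u,\ c\ge1). \tag{6}$$
In that case we also have $\Phi(u)=o(\ln u)$, because the ratio of successive iterates tends to infinity.

## A Proof of Theorem 1

### A.1 Two lemmas

Write $\mathcal D'\preceq_\delta\mathcal D$ if every $d\in\mathcal D$ has a partner $d'\in\mathcal D'$ with $d'\le d+\delta$ coordinatewise.

**Lemma 4.**

(a) *$g(ww',\mathcal D)\ge g(w,\mathcal D)+g(w',\mathcal D)$.*

(b) *Let $\mathcal D'\preceq_\delta\mathcal D$. Then $g(w,\mathcal D')-g(w,\mathcal D)$ is at most $\delta|w|$ in the light case, and at most $\kappa\delta|w|$ in the exponential case. In the heavy case it is at most $0$, provided that $\mathcal D'$ is compact and $\delta$ is below a positive number depending only on $\mathcal D'$.*

(c) *Let $w'$ be obtained by inserting $p$ copies of an arm $a$ before each letter of $w$. Let $\mathcal D^{(p)}$ consist of the vectors $x\mapsto d(x)+p\,d(a)$, for $d\in\mathcal D$. Then $g(w',\mathcal D)\ge g(w,\mathcal D^{(p)})$.*

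*Proof.* All three claims are immediate in the light case.

In the heavy case, (a) follows by concatenation. For (c), a segment covering $\mathcal D^{(p)}$ covers $\mathcal D$ after the insertions. For (b), each of the finitely many sets $B$ covering the compact set $\mathcal D'$ has $\min_{d'}\sum_{x\in B}d'(x)>0$. If $K\delta$ is less than all these minima, each such $B$ covers $\mathcal D$.

In the exponential case, (a) follows from monotonicity and homogeneity of the recursion. For (c), the level $L_i$ never decreases. So a group of $p+1$ letters ending in $x$ adds to $I(d)$ at least $\kappa(d(x)+pd(a))$ times the level at the start of the group, and we conclude by induction on the groups.

For (b), mark the recursion for $\mathcal D'$ by primes. We claim that $I_i'(d')\le(1+\kappa\delta)^iI_i(d)$ for each $d$ and its partner. The claim at $i-1$ gives $L'_{i-1}\le(1+\kappa\delta)^{i-1}L_{i-1}$. Since $L'_{i-1}\le I'_{i-1}(d')$,
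$$I'_i(d')\le(1+\kappa\delta)I'_{i-1}(d')+\kappa d(w_i)L'_{i-1}\le(1+\kappa\delta)^iI_i(d).$$
Taking infima and logarithms proves (b). $\square$

**Lemma 5.** *Let $\pi$ be uniformly good and $\lambda\in\Lambda(\theta)$. Put $V_t(\lambda)=\sum_{s\le t}S_sD(\theta,\lambda,x(s))$. Then $\liminf_tV_t(\lambda)/\ln t\ge1$ almost surely under $\theta$.*

*Proof.* The log-likelihood ratio of $\theta$ to $\lambda$ after $t$ rounds is $V_t+G_t$, where $G_t=\sum_{s\le t}\sqrt{S_s}\,(\theta-\lambda)(x(s))Z_s$. Fix $\beta\in(0,1/3)$. The variable $\exp(\beta G_t-\beta^2V_t)$ has mean one, so
$$\mathbb P_\theta\big(G_t>\beta(V_t+\ln t)\big)\le t^{-\beta^2}.$$
Outside this event, $V_t\le(1-3\beta)\ln t$ implies $V_t+G_t\le(1-\beta)\ln t$.

Let $B_t$ be the event that $x^\star(\theta)$ is played in at least half of the first $t$ rounds. Since $\pi$ is uniformly good, both $\mathbb P_\theta(B_t^c)$ and $\mathbb P_\lambda(B_t)$ are $O(t^{\beta/2-1})$. A change of measure gives
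$$\mathbb P_\theta\big(V_t\le(1-3\beta)\ln t\big)\le t^{-\beta^2}+\mathbb P_\theta(B_t^c)+t^{1-\beta}\mathbb P_\lambda(B_t)=O(t^{-\beta^2}).$$
Apply the Borel–Cantelli lemma along $t=2^j$, use that $V_t$ is nondecreasing, and let $\beta\to0$. $\square$

### A.2 The lower bound

We may assume $\Gamma(\theta)>0$. Put $\mathcal D=\mathcal D(\Lambda(\theta))$ and fix $\varepsilon>0$. There are $a>1$ and a finite $\Lambda'\subset\Lambda(\theta)$ such that $\mathcal D'=\mathcal D(\Lambda')$ satisfies
$$g(w,a^2\mathcal D')\le g(w,\mathcal D)+\varepsilon|w|\qquad\text{for all }w. \tag{7}$$
In the light and exponential cases, take a fine net of $\mathcal D$, take $a$ close to $1$, and apply Lemma 4(b). In the heavy case, take one vector for each support occurring in $\mathcal D$.

We have $\mathbb P(S_t>h(\sqrt a\ln t))\le t^{-\sqrt a}$, which is summable. With Lemma 5, this gives an almost surely finite $t_0$ such that, for $t>t_0$,
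$$S_t\le h(\sqrt a\ln t),\qquad\ln t\le\sqrt a\min_{\lambda\in\Lambda'}V_{t-1}(\lambda). \tag{8}$$

Fix a sample path. Let $w=w_1\cdots w_n$ list the suboptimal arms played in rounds $t_0+1,\dots,T$. For $d=D(\theta,\lambda,\cdot)\in\mathcal D'$, let $I_i(d)$ now denote the value of $aV(\lambda)$ after the $i$-th of these pulls, with $I_0(d)=aV_{t_0}(\lambda)$. Put $L_i=\min_dI_i(d)$ and $U=\max_dI_0(d)$. Pulls of $x^\star$ leave $V(\lambda)$ unchanged, so (8) yields
$$0\le I_i(d)-I_{i-1}(d)\le a\,d(w_i)h(L_{i-1}),\qquad L_n\ge\ln T. \tag{9}$$
By increasing $t_0$, we can make $L_0$ as large as needed. We claim that
$$\Phi(L_n)\le g(w,a^2\mathcal D')+\varepsilon n+O(1), \tag{10}$$
where the constant depends on the path but not on $T$.

**Light tails.** Since $h$ is nondecreasing and $L_{i-1}\le I_{i-1}(d)$, (9) gives $\Phi(I_i(d))-\Phi(I_{i-1}(d))\le a\,d(w_i)$. Sum over $i$ and minimize over $d$.

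**Exponential tails.** We may assume $h(u)\le a\kappa u$ for $u\ge L_0$. By monotonicity and homogeneity, $L_n\le U\exp g(w,a^2\mathcal D')$.

**Heavy tails.** Assume $L_0\ge\bar u$. Read $w$ from the left, closing a segment as soon as it covers $\mathcal D'$. This gives $q\le g(w,a^2\mathcal D')$ segments, of lengths $n_1,\dots,n_q$, and a remainder that is not a cover. Let $U_j$ be the largest value of $I(d)$ after $j$ segments, with $U_0=U$.

Before the last letter of segment $j+1$, some $I(d)$ has not changed since that segment began. So all levels used in the segment are at most $U_j$. With $c=1+aD_{\max}$,
$$U_{j+1}\le U_j+aD_{\max}n_{j+1}h(U_j)\le c^{n_{j+1}}h(U_j).$$
The same observation applied to the remainder gives $L_n\le U_q$. By (6) and induction, $U_q\le h^{\circ q}(c^nU)$. Hence $\Phi(L_n)\le q+\Phi(c^nU)$, and (10) follows from $\Phi(u)=o(\ln u)$.

Let $\Delta_{\min}$ be the least positive gap. Combining (7), (9), (10) and the definition of $\Gamma(\theta)$,
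$$\Phi(\ln T)\le\Big(\frac1{\Gamma(\theta)}+\frac{2\varepsilon}{\Delta_{\min}}\Big)\Delta(w,\theta)+O(1).$$
Since $\Delta(w,\theta)\le\sum_{t\le T}\Delta(x(t),\theta)$, letting $T\to\infty$ and then $\varepsilon\to0$ proves the bound for almost every path. Fatou's lemma proves it for the expectation. $\square$

### A.3 Classical and unimodal bandits

Let $B$ be the set of suboptimal arms in the classical case, and the set of neighbours of $x^\star$ in the unimodal case. Let $\mathcal D_0=\{\frac12\Delta_x^2\mathbf 1_x:x\in B\}$, where $\mathbf 1_x$ is a coordinate vector.

Every $\lambda\in\bar\Lambda(\theta)$ has $\lambda(x)\ge\theta(x^\star)$ for some $x\in B$, so its information vector dominates a member of $\mathcal D_0$. Conversely, raising a single $x\in B$ slightly above $\theta(x^\star)$ gives a member of $\Lambda(\theta)$. Therefore $\mathcal D(\Lambda(\theta))$, $\mathcal D(\bar\Lambda(\theta))$ and $\mathcal D_0$ give every word the same gain. This follows from Lemma 4(b), or from comparing supports in the heavy case. In particular $\bar\Gamma=\Gamma$, and the first and third formulas in (5) are immediate.

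In the exponential case, put $\rho_x=1+\kappa\Delta_x^2/2$. A letter $x$ multiplies the corresponding value of $I$ by at most $\rho_x$, with equality when that value is the smallest. So a word of gain $g$ contains $x$ at least $g/\ln\rho_x$ times. The word that always selects an arm with the smallest value contains $x$ at most $1+g/\ln\rho_x$ times. Letting its length grow proves the second formula.

## B Analysis of WAP

In this appendix, $c$ denotes a positive constant that may change from line to line. It depends only on the structure, on $\theta$ and on the law of $S$. We write $A=A(x^\star)$.

### B.1 Concentration results

The arm and the threshold $s$ of a probe are fixed before the wait, and its round $t$ is determined before $Z_t$ is drawn. Given the past and $S_t$, the variable $s(Y_t-\theta(x))$ is centred Gaussian with variance $s^2/S_t\le s$. Hence, for each real $y$,
$$\exp\big(yW_x(m_x-\theta(x))-y^2W_x/2\big)$$
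is a supermartingale in the probe index. Integrating $y$ against $\mathcal N(0,2^{-j})$ gives the $j$-th term of $\varphi$, without its weight. The weights sum to less than one, and each probe changes only one factor of $\mathcal E_k(\theta)$. So $\mathcal E_k(\theta)$ and each of its factors are nonnegative supermartingales starting below one. In particular,
$$\mathbb E\,\mathcal E_k(\theta)\le1. \tag{11}$$
Let $\Xi$ be one plus the supremum, over all arms and all $k$, of the positive part of the logarithms of these factors. Ville's inequality gives $\mathbb P(\Xi>1+z)\le Ke^{-z}$.

For $W\ge h(1)$ and $\beta\in(0,1]$,
$$\frac1{1+\beta}\cdot\frac{\xi^2}{2W}-c\Big(\ln\frac2\beta+\ln\ln(W+3)\Big)\le\ln\varphi(\xi,W)\le\frac{\xi^2}{2W}. \tag{12}$$
The upper bound holds term by term. For the lower bound, keep the term with $\beta W/2<2^j\le\beta W$. It has $2^j/(2^j+W)\ge\beta/3$ and $|j|\le1+|\log_2(\beta W)|$.

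Every threshold is at least $h(1)$. Taking $\beta=1$ in (12), we obtain for all arms and all $k$
$$W_x(m_x-\theta(x))^2\le c\,(\Xi+\ln\ln(W_x+3)). \tag{13}$$

*Proof of Lemma 2.* Let probe $k+1$ belong to a block $b\ge2$. Each earlier block probed every arm, and $\theta\notin\overline A$. Thus
$$W_x\ge b/c\quad\forall x,\qquad M_k\ge b/c,\qquad k+1\le cb^2. \tag{14}$$
By (13), $\|m-\theta\|_\infty^2\le c(\Xi+\ln b)/b$. At the start of the block, $\|\hat\theta_b-\theta\|_\infty\le2\|m-\theta\|_\infty+1/b$. This proves the first two assertions for $b\ge c\,\Xi^2$.

For the third, put
$$Q_k(\lambda)=\tfrac12\sum_xW_x(m_x-\lambda(x))^2,\qquad\ell_k=\ln\ln\Big(3+\sum_xW_x\Big).$$
The triangle inequality and (13) give, for every $j$,
$$\big|\sqrt{Q_j(\lambda)}-\sqrt{J_j(\lambda)}\big|\le\sqrt{Q_j(\theta)},\qquad Q_j(\theta)\le c(\Xi+\ell_j). \tag{15}$$

We first bound $\ell_k$, since the thresholds may grow very fast. For every $j$,
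$$v_j\le1+2M_j+2Q_j(\theta).$$
Indeed $\ln\mathcal E_j\le Q_j$ by (12). If the current candidate arm is $x^\star$, apply (15). Otherwise $\theta$ is one of the parameters in the infimum defining $v_j$.

The sequences $M_j$ and $\ell_j$ are nondecreasing, and $s_{j+1}=h(v_j)\le e^{v_j}$. Therefore
$$e^{\ell_k}\le2+\ln k+\max_{j<k}v_j\le\ln k+2M_k+c(\Xi+\ell_k).$$
Since $c\ell\le e^\ell/2+O(1)$, this gives $e^{\ell_k}\le c(\ln k+M_k+\Xi)$. For $b\ge\Xi^2$, (14) now implies
$$\Xi+\ell_k+\ln(k+1)\le c\sqrt{M_k}.$$

Suppose also that $b$ exceeds a large enough constant. By (15), every $\lambda\in A$ has $Q_k(\lambda)\ge M_k-cM_k^{3/4}$. Apply (12) to each arm with $\beta=M_k^{-1/4}$. When $a_b=x^\star$, we get $v_k\ge M_k-cM_k^{3/4}$. Since $M_k\ge b/c$, the lemma holds with $b_0=\lceil c\,\Xi^2\rceil$. The tail bound on $\Xi$ gives the moments of $b_0$. $\square$

### B.2 Growth and stability of words

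*Proof of Lemma 1.* Write $g=g(w,\mathcal D)$.

In the light case, $L(w,\mathcal D,u)\ge u+gh(u)$. So $\Phi$ increases by at least $gh(u)/h(u+gh(u))$. This tends to $g$, because either $h$ has a finite limit, or eventually $1\le h(u+gh(u))/h(u)\le1+gh(u)/u$.

In the exponential case, induction on the letters shows that $L(w,\mathcal D,u)/u\to e^g$.

In the heavy case, choose $\delta\in(0,1]$ no larger than any positive entry of a vector in $\mathcal D$. A cover started at level $y$ ends at level at least $\delta h(y)$. If $\delta^gu\ge\bar u$, then (6) and induction show that the level after $j\le g$ covers is at least $h^{\circ j}(\delta^ju)$. Hence $\Phi(L(w,\mathcal D,u))\ge g+\Phi(\delta^gu)$. For large $u$ we have $h(\delta^gu)\ge u$, so $\Phi(\delta^gu)\ge\Phi(u)-1$. $\square$

*Proof of Lemma 3.* Let $b\ge b_0$. Below, "large $b$" refers to deterministic thresholds. Since $\Theta$ is bounded, $|D(\hat\theta_b,\lambda,x)-D(\theta,\lambda,x)|\le cb^{-1/4}$. For large $b$ we have $1/n_b\ge1/\ln b$, so the definition of $d_\lambda$ gives
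$$D(\theta,\lambda,x)-3/n_b\le d_\lambda(x)\le(1-b^{-1/5})D(\theta,\lambda,x). \tag{16}$$
This proves the first assertion.

Fix $\gamma'\in(\bar\Gamma(\theta),\gamma)$. We construct one word $w'$ such that, for all large $b$,
$$\Delta(\sigma w',\theta)\le\gamma'(g(w',\mathcal D_b)-1). \tag{17}$$

If $\bar\Lambda(\theta)$ is empty, $D(\theta,\lambda,x^\star)$ is bounded away from zero on the compact set $\overline A$. By (16) and Lemma 4(a), a long enough repetition of $x^\star$ satisfies (17).

Otherwise, let $\bar{\mathcal D}=\mathcal D(\bar\Lambda(\theta))$, which is compact. Repeating a nearly optimal word of (4) and using Lemma 4(a), we obtain a word $w$ with
$$\Delta(\sigma w,\theta)\le\gamma'(g(w,\bar{\mathcal D})-2).$$
By Lemma 4(b), there is $\delta>0$ such that $\bar{\mathcal D}\preceq_{2\delta}\mathcal D$ implies $g(w,\mathcal D)\ge g(w,\bar{\mathcal D})-1$.

There is also an integer $p$ such that each $\lambda\in\overline A$ has a partner $\lambda'\in\bar\Lambda(\theta)$ with
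$$D(\theta,\lambda',x)\le D(\theta,\lambda,x)+pD(\theta,\lambda,x^\star)+\delta\qquad\forall x .$$
In a small open neighbourhood of $\bar\Lambda(\theta)$ this holds by uniform continuity. On the rest of $\overline A$, which is compact, $D(\theta,\lambda,x^\star)$ is bounded away from zero, and we choose $p$ so that $pD(\theta,\lambda,x^\star)\ge D_{\max}$.

Use the notation of Lemma 4(c) with $a=x^\star$. By (16), $\bar{\mathcal D}\preceq_{2\delta}\mathcal D_b^{(p)}$ once $3(p+1)/n_b\le\delta$. The word $w'$ obtained by the insertions has the same cost as $w$, and $g(w',\mathcal D_b)\ge g(w,\bar{\mathcal D})-1$. This proves (17).

For large $b$, the word $w'$ is a candidate in step 3 of WAP. The gap of $x^\star$ is zero under both $\theta$ and $\hat\theta_b$, and $\Delta(x,\hat\theta_b)/\Delta(x,\theta)\to1$ for the other arms, at a deterministic rate. So estimated and true costs agree up to a factor $1+o(1)$, uniformly over words. The second assertion follows from (17) and the choice of $w^b$. $\square$

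### B.3 Proof of Theorem 2

Fix $\gamma>\bar\Gamma(\theta)$. Increase $b_1$ so that $u(n_b)\le\sqrt b$ for $b\ge b_1$, and put $b_2=\max(b_0,b_1)$. The blocks up to $b_2$ contain at most $cb_2^2$ probes, and this number has finite mean.

**Waits.** Given the past, the wait before probe $k+1$ has expected length at most $\lceil e^{v_k}\rceil+e^{v_k}-1\le2e^{v_k}$. It causes regret only if $a_b\ne x^\star$. In that case $b<b_0$ and $\theta\in A(a_b)$, so
$$e^{v_k}\le e+\mathcal E_k(\theta)/(k+1)^2 .$$
By (11), the total expected regret of all waits is at most $c\,\mathbb Eb_0^2+c\sum_k(k+1)^{-2}<\infty$.

**Progress of a block.** Let $b\ge b_2$ and put $\tilde J_k=(1-b^{-1/5})J_k$. If probe $k+1$ belongs to block $b$ and selects $x$, Lemmas 2 and 3 give
$$\tilde J_{k+1}(\lambda)\ge\tilde J_k(\lambda)+d_\lambda(x)\,h\Big(\inf_{\lambda'\in A}\tilde J_k(\lambda')\Big)\qquad\forall\lambda\in A .$$
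Let $y_b$ be the value of $(1-b^{-1/5})M_k$ at the start of block $b$. Comparison with (3) shows that $y_{b+1}\ge L(w^b,\mathcal D_b,y_b)$. Since $y_b\ge\sqrt b\ge u(n_b)$, Lemmas 1 and 3 yield
$$\Phi(y_{b+1})-\Phi(y_b)\ge g(w^b,\mathcal D_b)-1\ge\Delta(\sigma w^b,\theta)/\gamma. \tag{18}$$

**Probes.** Let $B$ be the last block with a probe in the first $T$ rounds, and suppose $B>b_2$. The wait before its first probe lasted at least $e^{y_B}$ rounds, so $y_B\le\ln T$. Summing (18), the probes of blocks $b_2,\dots,B-1$ cost at most $\gamma\Phi(\ln T)$.

Each block costs at least $\Delta(\sigma,\theta)>0$, so $B\le b_2+c\gamma\Phi(\ln T)$. The probes of block $B$ cost at most $c(1+\ln B)$. Taking expectations,
$$R^{\rm WAP}(T,\theta)\le\gamma\,\Phi(\ln T)+O\big(\ln(2+\Phi(\ln T))\big).$$
Letting $\gamma\downarrow\bar\Gamma(\theta)$ proves the upper bound. Since $\Phi(u)=O(u)$, WAP is uniformly good. The last assertion follows from Theorem 1, because $\bar\Gamma=\Gamma$ in the stated cases. $\square$

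### B.4 Proof of Corollary 1

Put $Y_t=O_t/O_{t-1}$ and $S_t=O_{t-1}^2$, which is almost surely positive. Given the past and the selected arm, $Y_t$ is Gaussian with mean $\theta(x(t))$ and variance $1/S_t$. Lemma 5 and the supermartingale arguments use only this property of the observations.

Run WAP with the function $h$ of the law of $Z_1^2$, which is of exponential type. Independence of the precisions was used in Appendix B only to bound the expected wait. For all real $r$ and $s$, we have $\mathbb P((r+Z_1)^2\ge s)\ge\mathbb P(Z_1^2\ge s)$. Hence
$$\mathbb P(S_t\ge h(u)\mid O_0,\dots,O_{t-2})\ge e^{-u}.$$
Each wait begins with at least one compulsory round, so the same bound on its length holds. The regret is therefore $O(\ln\ln T)$.

In Appendix A, the law of the precisions was used only for the first inequality in (8). Let $\varrho=\|\theta\|_\infty<1$. Under any algorithm, $|O_t|\le1+\max_{s\le t}|Z_s|/(1-\varrho)$. So almost surely $\limsup_tS_t/\ln t\le\kappa:=2/(1-\varrho)^2$, and (8) holds with $h(u)=\kappa u$. A word has gain at most $|w|\ln(1+\kappa D_{\max})$, and letters $x^\star$ contribute nothing to it. The resulting coefficient of $\ln\ln T$ is at least $\Delta_{\min}/\ln(1+\kappa D_{\max})>0$. $\square$

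## C Proof of Theorem 3

**Part 1.** Fix $a>1$ and a suboptimal arm with $\eta(x)>0$. Let $W(t)=\sum_{s\le t}S_s\mathbf 1\{x(s)=x\}$. Almost surely, for all large $t$,
$$S_t\le a\kappa\ln t\le a^2\kappa W(t-1)/\eta(x).$$
Each late pull of $x$ thus multiplies $W$ by at most $1+a^2\kappa/\eta(x)$, while $W(T)\ge\eta(x)\ln T/a$ for large $T$. So $x$ is pulled at least $\ln\ln T/\ln(1+a^2\kappa/\eta(x))-O(1)$ times. Multiply by the gaps, sum over arms, let $a\downarrow1$ and apply Fatou's lemma.

**Part 2.** Fix $\rho\ge1+\kappa/2$. For $j\in\mathbb Z$, define $z^j\in\mathbb R^n$ by
$$z^j(j-i+1)=\kappa\rho^{-i},\qquad i=1,\dots,n,$$
with coordinates read modulo $n$. Let $\mathcal D$ be the finite set of vertices of the polyhedron
$$\mathcal P=\{d\ge0:\langle d,z^j\rangle\ge1\ \ \forall j\}.$$
Then $\mathcal P=\operatorname{conv}\mathcal D+[0,\infty)^n$, and every $d\in\mathcal D$ has $\max_xd(x)>(\rho-1)/\kappa\ge1/2$.

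Take the arms $0,1,\dots,n$. Let $\theta(0)=0$ and $\theta(x)=-1$ for $x\ge1$. For $d\in\mathcal D$, choose a maximizing coordinate $x_d$ and set
$$\lambda_d(0)=0,\qquad\lambda_d(x_d)=-1+\sqrt{2d(x_d)},\qquad\lambda_d(x)=-1-\sqrt{2d(x)}\ \text{ otherwise}. \tag{19}$$
The unique optimal arm of $\lambda_d$ is $x_d$. With $\Theta=\{\theta\}\cup\{\lambda_d:d\in\mathcal D\}$, all suboptimal arms of $\theta$ have gap one, and the information vectors of $\Lambda(\theta)$ on these arms are exactly $\mathcal D$. As in Appendix B.4, $\Gamma(\theta)>0$.

Run (3) with $u=1$ and $h(u)=\kappa u$ on the cyclic word $1,2,\dots,n,1,2,\dots$. We claim that $L_j\ge\rho^{j-n+1}$. This is clear for $j<n$. For $j\ge n$, the last $n$ letters give, by induction,
$$I_j(d)\ge\kappa\sum_{i=1}^nd(j-i+1)L_{j-i}\ge\rho^{j-n+1}\langle d,z^j\rangle\ge\rho^{j-n+1}.$$
Hence $\Gamma(\theta)\le1/\ln\rho$.

Every feasible $\eta$ satisfies $\langle d,\eta\rangle\ge1$ on $\mathcal P$. It follows that $\eta\in\operatorname{conv}\{z^j\}+[0,\infty)^n$. Otherwise a separating hyperplane would have a nonnegative normal, and rescaling it would give $d\in\mathcal P$ with $\langle d,\eta\rangle<1$.

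The function $f(z)=\int_0^1z^{1-r}(z+1)^r\,dr$ is increasing and concave, as an average of geometric means of increasing affine functions. So the objective at $\eta$ is at least its common value at the points $z^j$. Therefore
$$\frac{\Gamma^{\rm fix}(\theta)}{\Gamma(\theta)}\ge\sum_{i=1}^n\frac{\ln\rho}{\ln(1+\rho^i)}\ \longrightarrow\ \sum_{i=1}^n\frac1i\qquad(\rho\to\infty).$$

Construction (19) also proves the hardness claim of Section 4. Given a set cover instance, use one suboptimal arm per set. For each element, take the vector $d$ equal to $2$ on the sets containing it and $0$ elsewhere. In the heavy case, $\Gamma(\theta)$ is then the size of a smallest cover.

**Part 3.** If $\Lambda(\theta)$ is empty, both sides vanish. Otherwise, take a word $w$ of suboptimal arms with gain $P>0$. Let $1=L_0\le\dots\le L_{|w|}=e^P$ be its levels in the recursion defining the gain, and let $N_x$ be the number of occurrences of $x$. For $v\in\mathbb R$, define
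$$z_x(v)=\sum_{i:\,w_i=x}\ \sum_{j\in\mathbb Z:\ \ln L_{i-1}+jP\le v}L_{i-1}e^{jP-v}.$$
This function has period $P$. In each period it makes $N_x$ upward jumps of size one, counted with multiplicity. Between jumps it satisfies $z_x'=-z_x$.

The vector $\kappa z(v)$ is feasible for (2) at every $v$. To see this, take $v\in[0,P)$ and the index $i$ with $L_{i-1}\le e^v<L_i$. Keep the first $i$ letters for $j=0$, and all letters for $j<0$. For every $d\in\mathcal D(\Lambda(\theta))$, this gives
$$\kappa e^v\langle d,z(v)\rangle\ge(I_i(d)-1)+\frac{I_{|w|}(d)-1}{e^P-1}\ge L_i>e^v .$$

Now let $v$ be uniform on $[0,P)$, and fix $\zeta>0$. The periodic function $\ln\max(z_x,\zeta)$ decreases at unit speed while $z_x>\zeta$. Each jump raises it by at most $\ln(1+1/\zeta)=1/f(\zeta)$. Its total decrease over a period equals its total increase, so
$$\mathbb P(z_x(v)>\zeta)\le\frac{N_x}{Pf(\zeta)} .$$
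For arms with $N_x>0$, put $F_x=Pf(z_x(v))/N_x$. Since $f$ is an increasing bijection of $[0,\infty)$, we have $\mathbb P(F_x>y)\le1/y$ for all $y>0$. The other arms have $z_x\equiv0$.

Take $y=n(1+\ln n)$. With probability at least $1-n/y$, all the $F_x$ are at most $y$. Moreover $\mathbb E\min(F_x,y)\le1+\ln y$. Hence some $v$ in that event satisfies
$$\sum_x\Delta(x,\theta)f(z_x(v))=\sum_{x:N_x>0}\Delta(x,\theta)\frac{N_x}{P}F_x\le\frac{1+\ln y}{1-n/y}\cdot\frac{\Delta(w,\theta)}P .$$
The left side is at least $\Gamma^{\rm fix}(\theta)$. Taking the infimum over $w$ and substituting the value of $y$ completes the proof. $\square$
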